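\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\W}{\mathbb W}
\newcommand{\V}{\mathbb V}
\newcommand{\E}{\mathbb E}

\title{Robust Moving-horizon Estimation with a Fixed Number of Gradient Steps:
From Convex Costs to Nonconvex Costs on Compact Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moving-horizon estimation with imperfect optimization is studied for continuously differentiable, exponentially detectable discrete-time systems with closed convex constraint sets. For convex costs, Alessandri proved practical robust stability when a descent method is run until the gradient is small. Three improvements are obtained. (i) If the cost is convex with an $L$-Lipschitz gradient, $\lceil\sqrt{6L}\,\rceil$ accelerated gradient steps per sample give exponential robust stability with no offset, under a weaker horizon condition. In the unconstrained case, a relative stopping rule removes the offset without the Lipschitz assumption. (ii) If the state set is compact, convexity of the cost can be dropped. A fixed number of gradient steps then suffices locally. It suffices globally when combined with a fixed finite set of trial simulations, or, in mean square, with one random trial simulation per sample. (iii) For a given horizon and given detectability constants, the order $\sqrt L$ is optimal among deterministic first-order estimators with dimension-independent guarantees.
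\end{abstract}

\section{Introduction}

We ask how much on-line optimization a moving-horizon estimator needs in order to be robustly stable. For smooth convex costs we determine the order of the required number of gradient evaluations per sample. This number does not depend on the data, and stopping there leaves no offset in the estimation error. We then show how to dispense with convexity when the state set is compact.

The standard detectability notion in this area is incremental input/output-to-state stability \cite{SW97,ART21}. We work with its uniform exponential version (i-UEIOSS), in which the squared initial mismatch is weighted by $c_x\eta^t$ with $\eta<1$. Discounted costs give robust stability if the on-line problem is solved globally, either exactly or within a constant factor \cite{KM23}. In our notation, the condition on the horizon $N$ obtained in \cite{SMKZM23} for exact minimization is $4c_x\eta^N<1$.

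Guarantees for a fixed number of iterations have needed further ingredients. Robust stability is inherited from an auxiliary observer in \cite{SM23}, and a Luenberger observer provides the warm start in the linear scheme of \cite{GGE}. The real-time iteration is locally convergent under observability \cite{WVD14}. Stability conditions for a few descent steps are derived in \cite{AG17}, where observability is required already for linear systems. The closest result to ours is \cite[Theorem 3]{A25}. It assumes i-UEIOSS, additive noises, a convex cost, and at least $4(c_x+1)\eta^N<1$. The gradient method is stopped when the gradient is of order $\varepsilon\eta^{N/2}$, and the bound on the squared error contains an offset $\varepsilon^2$. The number of iterations is not bounded, and the robust stability of fixed-iteration schemes is left there as future work.

We improve that theorem as follows, always for continuously differentiable i-UEIOSS systems with closed convex constraint sets, and without an auxiliary observer.
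\begin{itemize}
\item For convex costs with an $L$-Lipschitz gradient, $\lceil\sqrt{6L}\,\rceil$ steps per sample give a bound with no offset (Theorem \ref{th:convex}). If the output misfit is itself convex, the horizon condition is $c_x\eta^N<1$. In the unconstrained setting of \cite{A25}, the offset can be removed with no extra hypothesis (Theorem \ref{th:relative}).
\item On a compact state set, a fixed number of steps and $c_x\eta^N<1$ suffice without convexity of the cost (Theorem \ref{th:nonconvex}). The global statement uses trial simulations: either a fixed finite set of them, or one random trial per sample for a mean-square bound.
\item For fixed horizon and detectability constants, no deterministic first-order estimator has a dimension-independent guarantee with fewer than a constant times $\sqrt L$ gradients per sample (Theorem \ref{th:lower}).
\end{itemize}
The non-exponential case of \cite[Theorem 1]{A25} is not considered.

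The main tool is Lemma \ref{le:key}. It shows that the last iterate of an accelerated gradient method satisfies a proximal inequality with constant exactly one in front of the initial distance. Early stopping thus takes over the role of the arrival cost. The link between early stopping and regularization is classical. See \cite{PZTT} for such inequalities for unaccelerated methods, \cite{PR19} for accelerated methods on quadratics, and \cite{GGE} for a related idea in estimation.

Section \ref{sec:convex} treats convex costs and Section \ref{sec:nonconvex} nonconvex ones. Section \ref{sec:examples} gives three examples that limit further improvement, and Section \ref{sec:concl} concludes.

We write $|\cdot|$ for the Euclidean norm, $a\wedge b=\min(a,b)$, and $w_i^j=(w_i,\ldots,w_j)$. The projection onto a closed convex set $Z$ is $\Pi_Z$.

\section{Moving-horizon Estimation with Convex Costs}\label{sec:convex}

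Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,w_t),\qquad y_t=h(x_t,v_t),\qquad t=0,1,\ldots,
\end{equation}
whose trajectories satisfy $x_t\in\X\subseteq\R^n$, $w_t\in\W\subseteq\R^{n_w}$, and $v_t\in\V\subseteq\R^{n_v}$, with $y_t\in\R^m$.

\begin{assumption}\label{as:reg}
The sets $\X$ and $\W$ are closed and convex, $0\in\W$, and $0\in\V$. The maps $f$ and $h$ are continuously differentiable on the whole space. For some $\ell\ge0$, $|h(x,v)-h(x,0)|\le\ell|v|$ on $\X\times\V$.
\end{assumption}

For $z=(\xi,\tilde w_0^{k-1})$, let $\chi_i(z)$ be the state reached from $\xi$ after $i\le k$ steps under the disturbances $\tilde w_0,\tilde w_1,\ldots$. Let $Z_k=\X\times\W^k$.

\begin{assumption}[i-UEIOSS]\label{as:det}
There are $\eta\in(0,1)$, $c_x,c_w,c_v>0$, and $c_0\ge0$ such that, with
\begin{equation}\label{eq:norm}
\|z\|^2:=c_x\eta^k|\xi|^2+c_w\sum_{i=0}^{k-1}\eta^{k-1-i}|\tilde w_i|^2,
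\end{equation}
we have, for all $k\ge1$, $z,z'\in Z_k$, and $v_0,\ldots,v_{k-1}\in\V$,
\begin{equation}\label{eq:det}
|\chi_k(z)-\chi_k(z')|^2\le\|z-z'\|^2+\sum_{i=0}^{k-1}\eta^{k-1-i}
\Big(c_v\big|h(\chi_i(z),v_i)-h(\chi_i(z'),0)\big|^2+c_0|v_i|^2\Big).
\end{equation}
\end{assumption}

For additive noises $\ell=1$, and \cite[Definition 3]{A25} implies \eqref{eq:det} with $c_0=0$. The customary definition, with a gain $c$ on the squared difference of the noise-free outputs, implies it with $c_v=c_0=2c$. Gradients, projections, and Lipschitz constants on $Z_k$ refer to the inner product of \eqref{eq:norm}. The gradient is therefore a blockwise rescaling of the Euclidean one, and $\Pi_{Z_k}$ projects each block onto $\X$ or $\W$.

Let $\hat x_t\in\X$ be the estimate of $x_t$, with $\hat x_0\in\X$ given, and let $e_t=x_t-\hat x_t$.

\begin{definition}
An estimator is \emph{exponentially robustly stable} if there are $\alpha,\beta,\gamma\ge0$ and $\lambda\in(0,1)$ such that, for every $\hat x_0\in\X$ and every trajectory,
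\begin{equation}\label{eq:ers}
|e_t|^2\le\alpha\lambda^t|e_0|^2+\sum_{i=0}^{t-1}\lambda^{t-1-i}\big(\beta|v_i|^2+\gamma|w_i|^2\big),\qquad t\ge1.
\end{equation}
A randomized estimator has this property \emph{in mean square} if \eqref{eq:ers} holds for every fixed trajectory with $\E|e_t|^2$ on the left.
\end{definition}

Fix a horizon $N\ge1$. At time $t\ge1$ put $k=t\wedge N$ and
\[
\bar z_t=(\hat x_{t-k},0)\in Z_k,\qquad u_t=(x_{t-k},w_{t-k}^{t-1})\in Z_k .
\]
Thus $\bar z_t$ is the prediction and $u_t$ is the unknown true point. The output misfit and the cost are
\begin{align}
\varphi_t(z)&=c_v\sum_{i=0}^{k-1}\eta^{k-1-i}|y_{t-k+i}-h(\chi_i(z),0)|^2=:|Y_t-H_k(z)|^2,\notag\\
J_t(z)&=\varphi_t(z)+\mu\,\eta^k|\xi-\hat x_{t-k}|^2+\omega\sum_{i=0}^{k-1}\eta^{k-1-i}|\tilde w_i|^2.\label{eq:cost}
\end{align}
Here $Y_t$ and $H_k(z)$ stack the weighted measured and predicted outputs, and $\mu,\omega\ge0$. Up to a positive factor, \eqref{eq:cost} is the quadratic cost of \cite{A25}, except that $\mu=\omega=0$ is now allowed. Once a solver returns $\hat z_t\in Z_k$, we set
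\begin{equation}\label{eq:est}
\hat x_t=\Pi_\X\,\chi_k(\hat z_t).
\end{equation}
Let $\mathcal V_t=\sum_{i=t-k}^{t-1}\eta^{t-1-i}|v_i|^2$, and define $\mathcal W_t$ likewise. Since $x_t\in\X$, Assumptions \ref{as:reg} and \ref{as:det} give
\begin{gather}
|e_t|^2\le\|\hat z_t-u_t\|^2+\varphi_t(\hat z_t)+c_0\mathcal V_t,\label{eq:err}\\
\|\bar z_t-u_t\|^2=c_x\eta^k|e_{t-k}|^2+c_w\mathcal W_t,\qquad
J_t(u_t)\le\mu\eta^k|e_{t-k}|^2+c_v\ell^2\mathcal V_t+\omega\mathcal W_t.\label{eq:true}
\end{gather}
The following recursion is standard, see \cite{SMKZM23}.

\begin{lemma}\label{le:rec}
Let $\alpha\eta^N<1$ and $\lambda=\eta\max(1,\alpha)^{1/N}$. If
\begin{equation}\label{eq:window}
|e_t|^2\le\alpha\eta^k|e_{t-k}|^2+\beta\mathcal V_t+\gamma\mathcal W_t
\end{equation}
holds for $t=1,\ldots,T$, then so does \eqref{eq:ers}.
\end{lemma}

\begin{proof}
We have $\eta\le\lambda<1$, which settles $t\le N$. For $t>N$, insert \eqref{eq:ers} at time $t-N$ into \eqref{eq:window} and use $\alpha\eta^N\le\lambda^N$.
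\end{proof}

Our solver is the accelerated projected gradient method of \cite{AT06,T08}, with a step size tied to the number of steps. Let $\tau_0=0$ and $\tau_j=\big(1+(1+4\tau_{j-1}^2)^{1/2}\big)/2$. For $j\ge1$,
\begin{equation}\label{eq:tau}
\tau_j^2-\tau_j=\tau_{j-1}^2,\qquad \tau_{j-1}<\tau_j\le\tau_{j-1}+1,\qquad \tau_j\ge(j+1)/2 .
\end{equation}

\begin{algo}[$K$ accelerated steps]\label{al:acc}
The inputs are a function $\Phi$, a closed convex set $Z$, a point $\bar z\in Z$, and an integer $K\ge1$. Set $s=3/(2\tau_{K+1}^2)$ and $z_0=q_0=\bar z$. For $j=1,\ldots,K$ compute
\begin{align*}
p_j&=(1-1/\tau_j)\,z_{j-1}+q_{j-1}/\tau_j,\\
q_j&=\Pi_Z\big(q_{j-1}-s\tau_j\nabla\Phi(p_j)\big),\\
z_j&=(1-1/\tau_j)\,z_{j-1}+q_j/\tau_j .
\end{align*}
Return $z_K$.
\end{algo}

All iterates lie in $Z$. The usual analysis bounds the cost at $z_K$ but the distance at $q_K$, whereas \eqref{eq:err} needs both at the same point. The next lemma provides this.

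\begin{lemma}\label{le:key}
Let $\Phi$ be convex and nonnegative on $Z$, with an $L$-Lipschitz gradient on $Z$. If $(K+2)^2\ge6L$, then
\begin{equation}\label{eq:key}
\|z_K-u\|^2+\Phi(z_K)\le\|\bar z-u\|^2+\tfrac32\,\Phi(u)\qquad\text{for all }u\in Z.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:tau}, $sL\le1$. Fix $j$, and let $\vartheta=1/\tau_j$ and $g=\nabla\Phi(p_j)$. Since $z_j-p_j=\vartheta(q_j-q_{j-1})$, smoothness and convexity give
\begin{align*}
\Phi(z_j)&\le\Phi(p_j)+\langle g,z_j-p_j\rangle+\frac{\vartheta^2}{2s}\|q_j-q_{j-1}\|^2\\
&\le(1-\vartheta)\Phi(z_{j-1})+\vartheta\Phi(u)+\vartheta\langle g,q_j-u\rangle+\frac{\vartheta^2}{2s}\|q_j-q_{j-1}\|^2 .
\end{align*}
The optimality condition of the projection gives
\[
2s\tau_j\langle g,q_j-u\rangle\le\|q_{j-1}-u\|^2-\|q_j-u\|^2-\|q_j-q_{j-1}\|^2 .
\]
With $F=2s\Phi$ and $F_j=F(z_j)$, we obtain the known one-step estimate
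\begin{equation}\label{eq:step}
F_j\le(1-\vartheta)F_{j-1}+\vartheta F(u)+\vartheta^2\big(\|q_{j-1}-u\|^2-\|q_j-u\|^2\big),\qquad u\in Z.
\end{equation}
We use it twice.

First, keep $u$ fixed. Multiplying \eqref{eq:step} by $\tau_j^2$ and telescoping yields
\[
\tau_j^2\big(F_j-F(u)\big)+\|q_j-u\|^2\le\|\bar z-u\|^2,\qquad j=1,\ldots,K.
\]
Since $\tau_j^2z_j=\tau_{j-1}^2z_{j-1}+\tau_jq_j$, the point $z_K$ is the convex combination of $q_1,\ldots,q_K$ with weights $\tau_j/\tau_K^2$. By Jensen's inequality,
\begin{equation}\label{eq:avg}
\|z_K-u\|^2+\frac1{\tau_K^2}\sum_{j=1}^K\tau_j^3F_j\le\|\bar z-u\|^2+\frac{F(u)}{\tau_K^2}\sum_{j=1}^K\tau_j^3 .
\end{equation}
Moreover,
\[
2\tau_j^3\le\tau_j^2(\tau_j+\tau_{j+1})=\tau_j^2\tau_{j+1}^2-\tau_{j-1}^2\tau_j^2 .
\]
Hence the last term of \eqref{eq:avg} is at most $\tau_{K+1}^2F(u)/2=\frac32\Phi(u)$.

Second, we bound the sum on the left of \eqref{eq:avg} from below, although $F_j$ need not decrease. As in the energy estimate of \cite{CD15}, we test against the previous iterate, taking $u=z_{j-1}$ in \eqref{eq:step}. For $j\ge2$,
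\[
q_j-z_{j-1}=\tau_j(z_j-z_{j-1}),\qquad q_{j-1}-z_{j-1}=(\tau_{j-1}-1)(z_{j-1}-z_{j-2}).
\]
With $E_j=F_j+\|z_j-z_{j-1}\|^2$ and $a_j=(\tau_{j-1}-1)^2/\tau_j^2$, it follows that
\[
E_j\le(1-a_j)F_{j-1}+a_jE_{j-1},\qquad j=2,\ldots,K.
\]
Let $Q_j=\tau_{j-1}^4\tau_j^2$. Then $Q_1=0$ and $a_j=Q_{j-1}/Q_j$ by \eqref{eq:tau}. Multiply the last inequality by $Q_j$, sum over $j$, use $F_K\le E_K$, and add $(Q_{K+1}-Q_K)F_K$ to both sides. This gives
\[
Q_{K+1}F_K\le\sum_{j=1}^K(Q_{j+1}-Q_j)F_j ,
\]
which is also true for $K=1$. Again by \eqref{eq:tau}, for $j\le K$,
\[
Q_{j+1}-Q_j=\tau_j^4\big(\tau_{j+1}^2-(\tau_j-1)^2\big)=\tau_j^4(\tau_{j+1}+2\tau_j-1)\le3\tau_j^5\le3\tau_K^2\tau_j^3 .
\]
Since $F_j\ge0$, we conclude that
\[
\frac1{\tau_K^2}\sum_{j=1}^K\tau_j^3F_j\ge\frac{\tau_{K+1}^2}{3}F_K=\Phi(z_K).
\]
Inserting this into \eqref{eq:avg} proves \eqref{eq:key}.
\end{proof}

\begin{assumption}\label{as:cvx}
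For all $t$, all predictions in $\X$, and all output records of \eqref{eq:sys}, the cost $J_t$ is convex on $Z_{t\wedge N}$.
\end{assumption}

\begin{theorem}\label{th:convex}
Let Assumptions \ref{as:reg}--\ref{as:cvx} hold, and let all these costs have $L$-Lipschitz gradients on $Z_{t\wedge N}$. Suppose that
\[
\big(c_x+\tfrac32\mu\big)\eta^N<1,\qquad (K+2)^2\ge6L .
\]
Let $\hat z_t$ be the output of Algorithm \ref{al:acc} for $(J_t,Z_k,\bar z_t,K)$. Then the estimator \eqref{eq:est} satisfies \eqref{eq:ers} with
\[
\alpha=c_x+\tfrac32\mu,\qquad\beta=\tfrac32c_v\ell^2+c_0,\qquad\gamma=c_w+\tfrac32\omega,\qquad\lambda=\eta\max(1,\alpha)^{1/N}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:err}, $\varphi_t\le J_t$, and Lemma \ref{le:key} with $u=u_t$,
\[
|e_t|^2\le\|\bar z_t-u_t\|^2+\tfrac32J_t(u_t)+c_0\mathcal V_t .
\]
Now \eqref{eq:true} gives \eqref{eq:window}, and Lemma \ref{le:rec} applies.
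\end{proof}

Without a Lipschitz constant we do not bound the number of steps, but the offset can still be removed. We use a relative stopping rule of the kind known for inexact proximal methods \cite{R76,SS99}.

\begin{theorem}\label{th:relative}
Let Assumptions \ref{as:reg}--\ref{as:cvx} hold with $\X=\R^n$ and $\W=\R^{n_w}$, and let $\theta>0$. Starting from $\bar z_t$, apply the gradient method with exact line search to $\Psi_t(z)=J_t(z)+(1+\theta)\|z-\bar z_t\|^2$. Let $\hat z_t$ be the first iterate $z$ such that
\begin{equation}\label{eq:stop}
\|\nabla\Psi_t(z)\|^2\le4\theta(1+\theta)\|z-\bar z_t\|^2 .
\end{equation}
Such an iterate exists. Put
\[
\alpha=(1+\theta)c_x+\mu,\qquad\beta=c_v\ell^2+c_0,\qquad\gamma=(1+\theta)c_w+\omega .
\]
If $\alpha\eta^N<1$, the estimator \eqref{eq:est} satisfies \eqref{eq:ers} with $\lambda=\eta\max(1,\alpha)^{1/N}$.
\end{theorem}

\begin{proof}
The function $\Psi_t$ is strongly convex, with a unique minimizer $z^*$. If $z^*=\bar z_t$, then \eqref{eq:stop} holds at the start. Otherwise, suppose that the method never stops. Its iterates stay in a compact sublevel set. For a continuously differentiable function, every limit point of the gradient method with exact line search is stationary \cite[Proposition 1.2.1]{B99}. Hence the iterates tend to $z^*$. The left side of \eqref{eq:stop} then tends to zero and the right side to a positive number, a contradiction.

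With $g=\nabla\Psi_t(\hat z_t)$, strong convexity, Young's inequality, and \eqref{eq:stop} give
\begin{align*}
\Psi_t(u_t)&\ge\Psi_t(\hat z_t)+\langle g,u_t-\hat z_t\rangle+(1+\theta)\|u_t-\hat z_t\|^2\\
&\ge\Psi_t(\hat z_t)-\frac{\|g\|^2}{4\theta}+\|u_t-\hat z_t\|^2\ \ge\ J_t(\hat z_t)+\|u_t-\hat z_t\|^2 .
\end{align*}
The claim follows from \eqref{eq:err}, \eqref{eq:true}, and Lemma \ref{le:rec}.
\end{proof}

\begin{remark}\label{re:compare}
Theorem 3 of \cite{A25} uses a convex cost with prior, output, and disturbance weights $\mu'\ge c_x+1$, $\nu'\ge c_v/2$, and $\omega'\ge c_w+\eta$. Under $4\mu'\eta^N<1$, it gives \eqref{eq:ers} with $(\alpha,\beta,\gamma)=(4\mu',2\nu',4\omega')$ and an added term $\varepsilon^2$. Its solver is unconstrained, so we read its hypotheses with $\X=\W=\R^n$. Multiplying that cost by $c_v/\nu'\le2$ gives \eqref{eq:cost} with $\mu\le2\mu'$ and $\omega\le2\omega'$. Under the same hypotheses, Theorem \ref{th:relative} with $\theta=1$ therefore yields
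\[
\alpha<4\mu',\qquad\beta\le2\nu',\qquad\gamma<4\omega',
\]
with no offset. When the gradients are uniformly Lipschitz, Theorem \ref{th:convex} also gives $\alpha<4\mu'$ and $\gamma<4\omega'$. Fixing the number of steps raises $\beta$ from $c_v$ to $\frac32c_v$.
\end{remark}

\begin{remark}\label{re:affine}
Let the measurement noise be additive with $\V=\R^m$, and let $\X$ and $\W$ have interior points. For $t=k\le N$ the vector $Y_t$ is arbitrary, and $J_t$ depends on it only through $|Y_t|^2-2Y_t^\top H_k(z)$. Letting $Y_t$ tend to infinity in opposite directions shows that Assumption \ref{as:cvx} makes each component of $H_k$ both convex and concave on $Z_k$, hence affine. Theorem \ref{th:convex} then applies with $\mu=\omega=0$ and a finite $L$, under $c_x\eta^N<1$. This also shows how restrictive Assumption \ref{as:cvx} can be.
\end{remark}

\section{Moving-horizon Estimation with Nonconvex Costs}\label{sec:nonconvex}

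We now drop Assumption \ref{as:cvx}, take $\X$ compact, and set $\mu=\omega=0$. The number of steps is governed by the output sensitivity along disturbance-free simulations,
\[
\kappa:=\max_{1\le k\le N}\ \max_{\xi\in\X}\ \max_{\|z\|=1}|DH_k(\xi,0)\,z|^2<\infty .
\]
No second derivatives are needed.

\begin{lemma}\label{le:local}
Let Assumptions \ref{as:reg} and \ref{as:det} hold, let $\X$ be compact, and let $(K+2)^2\ge12\kappa$. For each $\theta>0$ there is $R_0>0$ with the following property. Take any $k\le N$, $\bar z\in\X\times\{0\}$, $u\in Z_k$, and $\varphi=|Y-H_k(\cdot)|^2$ such that
\[
R^2:=\|\bar z-u\|^2+\varphi(u)\le R_0^2 .
\]
Then the output of Algorithm \ref{al:acc} for $(\varphi,Z_k,\bar z,K)$ satisfies
\[
\|z_K-u\|^2+\varphi(z_K)\le(1+\theta)\big(\|\bar z-u\|^2+\tfrac32\varphi(u)\big).
\]
\end{lemma}

\begin{proof}
If $R=0$, all iterates equal $u$. Otherwise, consider the linearized misfit
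\[
\psi(z)=|Y-H_k(\bar z)-DH_k(\bar z)(z-\bar z)|^2 .
\]
It is convex and nonnegative, with a $2\kappa$-Lipschitz gradient. The derivative $DH_k$ is bounded and uniformly continuous on a compact neighborhood of $\X\times\{0\}$. Hence the following estimates, as $R\to0$, are uniform in $k$, $\bar z$, $u$, and $Y$. Whenever $z-\bar z=O(R)$,
\[
Y-H_k(z)=O(R),\qquad DH_k(z)-DH_k(\bar z)=o(1),
\]
and $H_k(z)-H_k(\bar z)-DH_k(\bar z)(z-\bar z)=o(R)$. For such $z$, both $\nabla\varphi(z)$ and $\nabla\psi(z)$ are therefore $O(R)$, and
\begin{equation}\label{eq:close}
\nabla\varphi(z)-\nabla\psi(z)=o(R),\qquad\varphi(z)-\psi(z)=o(R^2).
\end{equation}

Mark with primes the iterates of Algorithm \ref{al:acc} for $\psi$. The projection is nonexpansive and fixes $\bar z$, and $K$ is fixed. By induction on $j$, the iterates of both runs are within $O(R)$ of $\bar z$. Next,
\[
\|\nabla\varphi(p_j)-\nabla\psi(p_j')\|\le o(R)+2\kappa\|p_j-p_j'\|,
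\]
so a second induction shows that corresponding iterates differ by $o(R)$. Lemma \ref{le:key} for $\psi$ and \eqref{eq:close} now give
\[
\|z_K-u\|^2+\varphi(z_K)=\|z_K'-u\|^2+\psi(z_K')+o(R^2)\le\|\bar z-u\|^2+\tfrac32\varphi(u)+o(R^2).
\]
Choose $R_0$ so that the last term is at most $\theta R^2$.
\end{proof}

Far from the true state, gradient steps may stall (Section \ref{sec:stall}). We therefore add trial simulations, whose initial states we call \emph{probes}. A probe that fits the data confines the state to a small ball. Combining a coarse global estimator with an accurate local one is a familiar idea \cite{APN20}; here the coarse information comes from the probes alone.

\begin{algo}[$K$ accelerated steps with probes]\label{al:probe}
Fix $r>0$ and an integer $M\ge N$. At time $t$, given a finite probe set $\Xi_t\subseteq\X$, do the following.
\begin{enumerate}
\item Run Algorithm \ref{al:acc} for $(\varphi_t,Z_k,\bar z_t,K)$ and form $\hat x_t$ by \eqref{eq:est}.
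\item If $t\ge M$, call $\xi\in\Xi_t$ \emph{successful} when
\begin{equation}\label{eq:test}
c_v\sum_{i=0}^{M-1}\eta^{M-1-i}|y_{t-M+i}-h(\chi_i(\xi,0),0)|^2\le(r/8)^2 .
\end{equation}
If there is a successful probe, select one and replace $\hat x_t$ by its projection onto the closed ball of radius $r/4$ centered at $\Pi_\X\chi_M(\xi,0)$.
\end{enumerate}
\end{algo}

The second step moves $\hat x_t$ along a segment toward a point of $\X$, so $\hat x_t$ remains in $\X$. Put $d_t=|w_t|^2+|v_t|^2$.

\begin{theorem}\label{th:nonconvex}
Let Assumptions \ref{as:reg} and \ref{as:det} hold, let $\X$ be compact, and suppose that
\[
c_x\eta^N<1,\qquad(K+2)^2\ge12\kappa .
\]
Fix $\theta>0$ with $(1+\theta)c_x\eta^N<1$, and set
\begin{equation}\label{eq:gains}
\alpha=(1+\theta)c_x,\qquad\beta=\tfrac32(1+\theta)c_v\ell^2+c_0,\qquad\gamma=(1+\theta)c_w .
\end{equation}
There are $r,\delta_0>0$, $M\ge N$, and a finite set $\Xi\subseteq\X$ for which Algorithm \ref{al:probe} has the following properties.
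\begin{enumerate}
\item[(i)] If $\Xi_t=\Xi$ for all $t$, it is exponentially robustly stable, with constants that may exceed \eqref{eq:gains}.
\item[(ii)] If each $\Xi_t$ is a single point, drawn independently from a fixed distribution with support $\X$, the same holds in mean square.
\item[(iii)] Suppose that $d_t\le\delta_0$ for all $t$. Then \eqref{eq:window} holds with the constants \eqref{eq:gains} for all large $t$ in case (i), and almost surely so in case (ii). If also $|e_0|^2\le\delta_0$, then \eqref{eq:ers} holds with \eqref{eq:gains} and $\lambda=\eta\max(1,\alpha)^{1/N}$ for arbitrary probe sets, including empty ones.
\end{enumerate}
\end{theorem}

\begin{proof}
We first choose the parameters. Let $R_0$ be given by Lemma \ref{le:local}, and let $\Delta$ be the diameter of $\X$. Choose $r$, then $M\ge N$, and then $\delta>0$ so that
\[
c_xr^2\le\frac{R_0^2}2,\qquad c_x\eta^M\Delta^2\le\Big(\frac r8\Big)^2,\qquad
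(c_w+c_v\ell^2)\delta\le\frac{R_0^2}2,\qquad(c_w+c_0)\delta\le2\Big(\frac r8\Big)^2 .
\]
Let $b_t=\sum_{i=t-t\wedge M}^{t-1}d_i$, and call $t$ \emph{quiet} if $b_t\le\delta$.

The left side of \eqref{eq:test} is a continuous function of $\xi$, $x_{t-M}$, and the last $M$ noises. It vanishes when $\xi=x_{t-M}$ and these noises are zero. By compactness, after reducing $\delta$, there is $\epsilon>0$ such that at a quiet $t\ge M$ every probe within $\epsilon$ of $x_{t-M}$ is successful. Let $\Xi$ be a finite $\epsilon$-net of $\X$.

At a quiet $t\ge M$, success then has probability at least some $p_*>0$, conditionally on the earlier probes. In case (i), $p_*=1$. In case (ii), cover $\X$ by finitely many open balls of radius $\epsilon/2$ centered in $\X$, and let $p_*$ be the least of their probabilities.

Two facts hold at every quiet time $t$.

(a) \emph{If a probe is successful, Step 2 does not increase the error, and afterwards $|e_t|\le r/2$.} Indeed, \eqref{eq:det} over $M$ steps gives
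\[
|x_t-\Pi_\X\chi_M(\xi,0)|^2\le c_x\eta^M\Delta^2+(r/8)^2+(c_w+c_0)\delta\le(r/4)^2 ,
\]
so the ball contains $x_t$.

(b) \emph{If $|e_{t-k}|\le r$, then \eqref{eq:window} holds with the constants \eqref{eq:gains}.} Indeed, \eqref{eq:true} shows that $\|\bar z_t-u_t\|^2+\varphi_t(u_t)\le R_0^2$. Lemma \ref{le:local}, \eqref{eq:err}, and \eqref{eq:true} give \eqref{eq:window} after Step 1. By (a), Step 2 preserves it.

We now prove (i) and (ii). Consider the truncated error $S_t=|e_t|^2\wedge r^2$, and put $B=\max(\beta,\gamma,r^2/\delta)$. There are three cases.
\begin{itemize}
\item If $t$ is not quiet, then $S_t\le r^2\le Bb_t$.
\item If $t$ is quiet and $|e_{t-k}|\le r$, then $S_t\le\alpha\eta^kS_{t-k}+Bb_t$ by (b).
\item If $t$ is quiet and $|e_{t-k}|>r$, then $S_t\le r^2=S_{t-k}$. If moreover $t\ge M$, then by (a) $S_t\le r^2/4$ with conditional probability at least $p_*$.
\end{itemize}
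Define $\bar\lambda\in(0,1)$ by $\bar\lambda^N=\max(\alpha\eta^N,1-3p_*/4)$. It follows that
\begin{equation}\label{eq:drift}
\E S_t\le\bar\lambda^N\,\E S_{t-N}+Bb_t,\qquad t\ge M .
\end{equation}
Let $\bar\alpha=\max(1,\alpha)$. The same cases give $S_t\le\bar\alpha S_0+Bb_t$ for $t\le N$, and $S_t\le S_{t-N}+Bb_t$ for $t>N$. Hence
\[
S_t\le\bar\alpha|e_0|^2+BM\sum_{i=0}^{t-1}d_i,\qquad 0\le t<M .
\]
For $t\ge M$, iterate \eqref{eq:drift} until the time index falls below $M$. Each $d_i$ occurs in $b_{t'}$ only for $i<t'\le i+M$, and then with weight $\bar\lambda^{t-t'}\le\bar\lambda^{-M}\bar\lambda^{t-1-i}$. Consequently, for all $t$,
\[
\E S_t\le\bar\lambda^{-M}\Big(\bar\alpha\,\bar\lambda^t|e_0|^2+2BM\sum_{i=0}^{t-1}\bar\lambda^{t-1-i}d_i\Big).
\]
Since $|e_t|\le\Delta$, we have $|e_t|^2\le\max(1,\Delta^2/r^2)\,S_t$. This proves (i) and (ii).

For (iii), choose $\delta_0>0$ so that
\[
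M\delta_0\le\delta,\qquad(\beta+\gamma)N\delta_0\le(1-\alpha\eta^N)r^2,\qquad
\Big(\bar\alpha+\frac{\beta+\gamma}{1-\lambda}\Big)\delta_0\le r^2 .
\]
All times are then quiet. By (b), $|e_{t-N}|\le r$ implies $|e_t|\le r$. In cases (i) and (ii), each residue class modulo $N$ almost surely contains a time with a successful probe. By (a), $|e_t|\le r$ for all large $t$, and (b) gives the first claim.

Finally, let $|e_0|^2\le\delta_0$. If \eqref{eq:window} holds at all times before $t$, then Lemma \ref{le:rec} and the choice of $\delta_0$ give $|e_{t-k}|\le r$. By (b), \eqref{eq:window} holds at time $t$ too. Induction and Lemma \ref{le:rec} complete the proof.
\end{proof}

\begin{remark}
Theorem \ref{th:nonconvex} replaces the condition $4c_x\eta^N<1$ of \cite{SMKZM23} by $c_x\eta^N<1$, and exact global minimization by a fixed amount of work. For example, $N=1$ is admissible whenever $c_x=1$. Unlike \cite{SMKZM23}, it needs differentiability, convex constraint sets, and a compact $\X$, and the probes use the last $M$ outputs. The parameters $r$ and $M$ depend on the modulus of continuity of the Jacobians. The size of $\Xi$ and $1/p_*$ may be exponential in $n$, and the constants in (i) and (ii) can be very large. By (iii), under small noise these constants concern only the transient.
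\end{remark}

\section{Worst-case Examples}\label{sec:examples}

The following examples concern the number of steps, the horizon, and the probes.

\subsection{Example with Too Few Gradient Steps}

Fix $N$, $L$, and the constants of Assumption \ref{as:det}. Let $\mathcal C$ be the class of noise-free systems
\begin{equation}\label{eq:hard}
x_{t+1}=3x_t,\qquad y_t=Cx_t,\qquad\X=\R^n,\quad\W=\V=\{0\},
\end{equation}
with $C\in\R^{n\times n}$ and $n$ arbitrary, that satisfy \eqref{eq:det} and whose misfits $\varphi_t$ have $L$-Lipschitz gradients. If $c_x\eta^N<1$, Theorem \ref{th:convex} gives a single bound \eqref{eq:ers} for all of $\mathcal C$ with $K=\lceil\sqrt{6L}\,\rceil$.

A \emph{first-order estimator with budget $K$} is any deterministic procedure that knows $n$, the constants, the state equation, and all past outputs. It has unlimited memory and computing power. Its only other access to $C$ consists of at most $K$ evaluations per sample of the value and gradient of a current or past misfit, at points of its choice.

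\begin{theorem}\label{th:lower}
Let $\sigma=\sum_{i=0}^{N-1}(9/\eta)^i$, and let $K\ge1$ satisfy
\begin{equation}\label{eq:few}
(2K+1)^2\le\frac{c_x\eta}{18\sigma}\,L .
\end{equation}
For every first-order estimator with budget $K$ and every $T\ge1$, there are a system in $\mathcal C$ of dimension $2KT+3$ and an initial state with $\frac12\le|x_0|\le\sqrt{K+1}$ such that, for $\hat x_0=0$,
\[
|e_T|\ge\tfrac14\,(1.1)^T .
\]
Hence no bound \eqref{eq:ers}, even with an added constant, holds uniformly on $\mathcal C$.
\end{theorem}

\begin{proof}
We adapt the resisting oracle of \cite{NY83} and the tridiagonal quadratic of \cite[Section 2.1.4]{N04}. Put
\[
\rho=\frac K{K+1},\qquad g=\frac9{c_v},\qquad b=K(K+1)g,\qquad d=KT+2,\qquad n=2KT+3 .
\]
Let $A$ be the $d\times d$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(2,\ldots,2,2-\rho)$. By Gershgorin's theorem, $0\preceq A\preceq4I$. For a matrix $U$ with orthonormal columns $o_1,\ldots,o_d\in\R^n$, define
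\[
G=gI+bUAU^\top,\qquad x_0=\sum_{j=1}^d\rho^jo_j .
\]
Then $gI\preceq G\preceq(2K+1)^2gI$ and $\frac14\le|x_0|^2\le K+1$. The identity $g\rho=b(1-\rho)^2$ gives, row by row,
\[
Gx_0=b\,o_1,\qquad x_0^\top Gx_0=b\rho .
\]
Take $C=PG^{1/2}$, where the orthogonal matrix $P$ is chosen so that $Cx_0=\sqrt{b\rho}\,o_1$.

This system lies in $\mathcal C$ for every $U$. Indeed, $|3x|^2\le c_v|Cx|^2$ for all $x$, so the last output term alone gives \eqref{eq:det}. Moreover,
\[
\varphi_t(\xi)=c_v\eta^{k-1}\sum_{i=0}^{k-1}(9/\eta)^i\,|C(\xi-3^{t-k}x_0)|^2 .
\]
In the norm \eqref{eq:norm}, the Lipschitz constant of its gradient is at most $2c_v\sigma(2K+1)^2g/(c_x\eta)$. By \eqref{eq:few}, this is at most $L$.

Fix $o_1$ in advance. This determines the outputs $y_t=3^t\sqrt{b\rho}\,o_1$, as well as $Gx_0$ and $x_0^\top Gx_0$. The answer to a query at $\xi$ is then determined by $G\xi$. We may assume that exactly $KT$ queries $\xi_1,\ldots,\xi_{KT}$ are made before $\hat x_T$ is returned.

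On receiving $\xi_j$, choose a unit vector $o_{j+1}$ orthogonal to $o_1,\ldots,o_j$ and to $\xi_1,\ldots,\xi_j$. All later columns will also be orthogonal to $\xi_j$. Since $A$ is tridiagonal, $G\xi_j$ is determined by $o_1,\ldots,o_{j+1}$. The query can thus be answered consistently with all later choices.

Finally, choose $o_d$ orthogonal to the previous $KT+1$ columns, to all queries, and to $\hat x_T$. This is possible because $n=2KT+3$. On the resulting system the estimator makes these same queries and returns this same $\hat x_T$. Since $\rho\ge\frac12$ and $3\rho^K>3\exp(-1)>1.1$,
\[
|e_T|\ge|o_d^\top(3^Tx_0-\hat x_T)|=\rho^2(3\rho^K)^T\ge\tfrac14(1.1)^T .\qedhere
\]
\end{proof}

For $N=1$, the sufficient and the necessary budget differ, as $L\to\infty$, by a factor smaller than $21/\sqrt{c_x\eta}$. We do not claim that the dependence on $N$ is sharp.

\subsection{Example with Too Short a Horizon}

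Suppose that $c_x\eta^N>1$, and choose $\epsilon>0$ with $(1+2\epsilon)^{2N+1}\le c_x\eta^N$. On $\X=\W=\R^{N+1}$, with coordinates numbered $0,\ldots,N$ and with $\V=\{0\}$, consider $x_{t+1}=Ax_t+w_t$ and $y_t=x_t^{(N)}$, where
\[
(Ax)^{(0)}=(1+\epsilon)x^{(0)},\qquad(Ax)^{(j)}=\epsilon\,x^{(j-1)},\quad j=1,\ldots,N .
\]
The Euclidean operator norm of $A$ is at most $1+2\epsilon$. For $k\le N$, Young's inequality gives
\[
|\chi_k(z)|^2\le(1+2\epsilon)^{2N+1}|\xi|^2+c\sum_{i=0}^{k-1}|\tilde w_i|^2\le c_x\eta^k|\xi|^2+c\sum_{i=0}^{k-1}|\tilde w_i|^2
\]
for some constant $c$. For $k>N$, observability makes $\chi_k(z)$ a fixed linear function of the last $N+1$ outputs and disturbances. By linearity, Assumption \ref{as:det} holds with the given $c_x$ and $\eta$, with $c_0=0$, and with large $c_v$ and $c_w$.

The misfit is a convex quadratic that does not depend on coordinate $0$ of $\xi$ or of any $\tilde w_i$. These coordinates keep their initial values in Theorems \ref{th:convex} and \ref{th:relative}. The same is true under exact minimization of \eqref{eq:cost} with any $\mu,\omega>0$. Without disturbances we get $e_t^{(0)}=(1+\epsilon)^te_0^{(0)}$. Thus, for these estimators, the constant $1$ in the condition $c_x\eta^N<1$ cannot be increased.

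\subsection{Example with a Spurious Stationary Point}\label{sec:stall}

Let $x_{t+1}=x_t^2$ and $y_t=x_t^2+v_t$, with $\X=[-1,1]$, $\W=\{0\}$, and $\V=\R$. Since
\[
|x^2-\tilde x^2|^2\le2|x^2+v-\tilde x^2|^2+2|v|^2,
\]
Assumption \ref{as:det} holds with $c_x=c_w=1$, $c_v=c_0=2$, and $\eta=2/3$.

Take $x_0=1$, $\hat x_0=0$, and no noise. For every horizon, the gradient of the cost vanishes at the prediction $0$. Both Algorithm \ref{al:acc} and the solver of \cite{A25} therefore return $\hat x_t=0$ forever, while $x_t=1$. So convexity cannot simply be deleted from Theorem \ref{th:convex} or from \cite[Theorem 3]{A25}.

For $N=1$ we have $\kappa=12$. By Theorem \ref{th:nonconvex}, with suitable $r$ and $M$, ten gradient steps and one uniformly distributed probe per sample give exponential robust stability in mean square.

\section{Conclusion}\label{sec:concl}

For continuously differentiable, exponentially detectable systems with convex constraint sets, imperfect optimization need not produce an offset. For convex costs with $L$-Lipschitz gradients, order $\sqrt L$ gradient steps per sample are sufficient. For a fixed horizon and fixed detectability constants, they are also necessary for deterministic, dimension-independent first-order guarantees. On compact state sets, trial simulations make convexity of the cost unnecessary. The best constant in the iteration count, its dependence on the horizon, and the case of non-exponential detectability are not settled here.

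\begin{thebibliography}{99}\small

\bibitem{A25} A. Alessandri, Robust moving horizon estimation for nonlinear systems: From perfect to imperfect optimization, \emph{Automatica} 175 (2025), 112187. Numbering follows arXiv:2501.03894.

\bibitem{AG17} A. Alessandri and M. Gaggero, Fast moving horizon state estimation for discrete-time systems using single and multi iteration descent methods, \emph{IEEE Trans. Automat. Control} 62 (2017), 4499--4511.

\bibitem{ART21} D. A. Allan, J. B. Rawlings, and A. R. Teel, Nonlinear detectability and incremental input/output-to-state stability, \emph{SIAM J. Control Optim.} 59 (2021).

\bibitem{APN20} D. Astolfi, R. Postoyan, and D. Ne\v si\'c, Uniting observers, \emph{IEEE Trans. Automat. Control} 65 (2020).

\bibitem{AT06} A. Auslender and M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, \emph{SIAM J. Optim.} 16 (2006).

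\bibitem{B99} D. P. Bertsekas, \emph{Nonlinear Programming}, 2nd ed., Athena Scientific, 1999.

\bibitem{CD15} A. Chambolle and C. Dossal, On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm'', \emph{J. Optim. Theory Appl.} 166 (2015).

\bibitem{GGE} M. Gharbi, B. Gharesifard, and C. Ebenbauer, Anytime proximity moving horizon estimation: Stability and regret, arXiv:2006.14303.

\bibitem{KM23} S. Kn\"ufer and M. A. M\"uller, Nonlinear full information and moving horizon estimation: Robust global asymptotic stability, \emph{Automatica} 150 (2023), 110603.

\bibitem{NY83} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{N04} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{PR19} N. Pagliana and L. Rosasco, Implicit regularization of accelerated methods in Hilbert spaces, arXiv:1905.13000.

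\bibitem{PZTT} S. Paik, K. Zhou, M. Telgarsky, and R. J. Tibshirani, Basic inequalities for first-order optimization with applications to statistical risk analysis, arXiv:2512.24999.

\bibitem{R76} R. T. Rockafellar, Monotone operators and the proximal point algorithm, \emph{SIAM J. Control Optim.} 14 (1976).

\bibitem{SM23} J. D. Schiller and M. A. M\"uller, Suboptimal nonlinear moving horizon estimation, \emph{IEEE Trans. Automat. Control} 68 (2023); arXiv:2108.13750.

\bibitem{SMKZM23} J. D. Schiller, S. Muntwiler, J. K\"ohler, M. N. Zeilinger, and M. A. M\"uller, A Lyapunov function for robust stability of moving horizon estimation, \emph{IEEE Trans. Automat. Control} 68 (2023), 7466--7481.

\bibitem{SS99} M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, \emph{Set-Valued Anal.} 7 (1999).

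\bibitem{SW97} E. D. Sontag and Y. Wang, Output-to-state stability and detectability of nonlinear systems, \emph{Systems Control Lett.} 29 (1997).

\bibitem{T08} P. Tseng, On accelerated proximal gradient methods for convex-concave optimization, manuscript, 2008.

\bibitem{WVD14} A. Wynn, M. Vukov, and M. Diehl, Convergence guarantees for moving horizon estimation based on the real-time iteration scheme, \emph{IEEE Trans. Automat. Control} 59 (2014).

\end{thebibliography}
\end{document}
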